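# Optimal Reductions from Reinforcement Learning to Mistake Bounded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour showed that an algorithm which learns a class of strategies with at most $d$ mistakes can be used to find an $\epsilon$-near-best strategy in any POMDP with horizon $H$. His bounds on the time and on the number of trajectories both grow at least like $(H/\epsilon^2)^d$.

We show that the optimal time of a black-box reduction that returns a member of the class is $(H/\epsilon)^d$, up to a polynomial factor. We also give a reduction that loses only a constant in the base of this exponential and, for $d\le H/(3\ln(eH))$, generates $O\big(\binom{H}{\le d}\epsilon^{-2}\log(1/\delta)\big)$ trajectories in expectation, where $\delta$ is the failure probability. This number is optimal up to an absolute constant. For larger $d$ and constant $\delta$, our bound on trajectories is optimal within a factor $O(\ln(eH))$.

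## 1 Introduction

An agent is placed in an unknown Partially Observable Markov Decision Process (POMDP). It can execute actions and reset the process, and it wants a strategy whose expected return is within $\epsilon$ of the best in a class $\mathcal F$. Two resources matter: the number of trajectories it generates, and the time it takes to find the strategy.

Kearns, Mansour and Ng [KMN99] bounded the number of trajectories in terms of the VC dimension of $\mathcal F$, with an exponential dependence on the horizon $H$. Mansour [Man99] treated both resources, assuming black-box access to an algorithm $A$ that learns $\mathcal F$ with at most $d$ mistakes. His main theorem gives time $O(H^2\ell(H\ell+1)^d)$, where $\ell$ is at least of order $d/\epsilon+\epsilon^{-2}\log(1/\delta)$. Every recursive call of his algorithm samples afresh, so the number of trajectories has the same exponential factor. His lower bound is $\Omega(2^d/\epsilon^2)$.

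Later work has concentrated on trajectories. Jia, Li, Rakhlin, Sekhari and Srebro [JLRSS23] introduced the spanning capacity of a class of policies in a fully observable process. They obtained upper bounds, which carry a factor such as $\log|\mathcal F|$, by importance sampling from a small set of core policies. Li et al. [LLS+26] determined the order of the logarithm of the worst-case number of trajectories in terms of that capacity. They also found the exact order for capacity two, and for classes small enough that testing every policy separately is optimal. These algorithms are given the class explicitly. In online classification, Ben-David, Pál and Shalev-Shwartz [BPS09] made a mistake bounded algorithm agnostic by guessing where it errs, and Attias, Hanneke and Ramaswami [AHR26] pruned the guesses with an additional consistency oracle.

We return to the setting of [Man99], with returns in $[0,1]$. Write
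$$\Phi_j=\sum_{i\le j}\binom Hi,\qquad \Psi_d=\sum_{j<d}\Phi_j .$$

Our first result settles the time. We give an algorithm that runs in time
$$O\big(d^4H\epsilon^{-2}\log^2(1/\delta)\cdot (H/\epsilon)^d\big),$$
and we show that every black-box reduction that returns a member of $\mathcal F$ needs time $\Omega\big(\frac{\epsilon}{dH}(H/\epsilon)^d\big)$. Allowing an arbitrary output can at best halve the base.

Our second result, which takes most of the work, treats the two resources together. For an absolute constant $C$, one algorithm has expected time $(CH/\epsilon)^d\,\mathrm{poly}(H,d,1/\epsilon)\log(1/\delta)$ and generates
$$O\big((\Phi_d+\Psi_d\ln(eH))\,\epsilon^{-2}\log(1/\delta)\big)$$
trajectories in expectation. We prove a lower bound of $\Omega((\Phi_d\log(1/\delta)+\Psi_d)/\epsilon^2)$. For $d\le H/(3\ln(eH))$ both bounds are $\Theta(\Phi_d\,\epsilon^{-2}\log(1/\delta))$. In this range, a possibly infinite class in an arbitrary POMDP needs no more trajectories than a bandit with $\Phi_d$ arms. For larger $d$ we leave a gap of at most $O(\ln(eH))$ at constant $\delta$. Our lower bounds concern the worst class with mistake bound $d$.

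A direct combination of the guesses of [BPS09] with importance sampling does not give the second result. Its union bound multiplies the number of trajectories by $d\log(H/\epsilon)$, and comparing every candidate with every trajectory multiplies the time by $\Phi_d$. We avoid the first loss by tolerating overestimates, as long as fewer than $\Phi_d$ candidates receive one. We avoid the second by using $A$ to build an index of the sample.

Section 2 defines the model and collects tools. Section 3 gives the algorithm with optimal time, and Section 4 the algorithm that also saves trajectories. Section 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Processes

A POMDP has a hidden state, which a reset draws from a fixed distribution. At step $i$ the agent sees an observable value $o_i$, executes an action $a_i\in\{0,1\}$ and receives a reward $r_i$, and the state changes at random. A *trajectory* is $t=(o_1a_1r_1\ldots o_Ha_Hr_H)$, and its *prefixes* are $t_i=(o_1a_1r_1\ldots o_i)$ for $i\in[H]$. A *history* is a prefix or a trajectory. To write sums instead of integrals, we take the set of histories to be countable.

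The return $R(t)$ lies in $[0,1]$. Returns bounded in absolute value by $V_{\max}$ are covered by replacing $\epsilon$ with $\epsilon/(2V_{\max})$, and discounted returns by truncation.

A *strategy* is a deterministic map from prefixes to actions. Its expected return is $V(f)$, and it is *$\epsilon$-near-best* if $V(f)\ge \mathrm{opt}-\epsilon$, where $\mathrm{opt}=\sup_{g\in\mathcal F}V(g)$. A history is *consistent* with $f$ if all the actions in it are those that $f$ prescribes.

The *mass* $\mu(y)$ of a history $y$ is the probability of seeing its observations and rewards when its actions are executed. A run of $f$ produces each history $y$ consistent with $f$ with probability $\mu(y)$. So the trajectories consistent with $f$ have total mass $1$, and the prefixes consistent with $f$ have total mass $H$. For a function $\phi$ on trajectories, put $\mu(\phi)=\sum_t\mu(t)\phi(t)$.

Let $\mathrm{dis}(f,g)$ be the mass of the trajectories consistent with $f$ but not with $g$. It is one minus the mass of those consistent with both. Hence, as observed in [Man99], it is symmetric and $|V(f)-V(g)|\le \mathrm{dis}(f,g)$.

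### 2.2 Mistake bounded algorithms

We are given a deterministic online algorithm $A$ that makes at most $d\ge1$ mistakes on every sequence of prefixes labeled by a member of $\mathcal F$ [Lit88]. It is *realizable* if its current hypothesis always belongs to $\mathcal F$. Our algorithms return a hypothesis of $A$. They therefore return a member of $\mathcal F$ when $A$ is realizable, but they do not otherwise need this property.

A *restriction* is a sequence $U$ of at most $d$ labeled prefixes, each of which is a mistake when the sequence is presented to a freshly initialized $A$. Let $h_U$ be the resulting hypothesis. It can be evaluated with $O(d)$ calls to $A$. If $|U|<d$, then $U+x$ denotes $U$ followed by $(x,1-h_U(x))$.

To *replay* a history from $U$, go through its actions in order, and replace $U$ by $U+t_i$ whenever $a_i\ne h_U(t_i)$. We say that $U$ *admits* the history if the length never has to exceed $d$.

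For $J\subseteq[H]$, the strategy $g_{U,J}$ acts on a prefix $x$ at step $i$ as follows. It replays $x$ from $U$, reaching $U'$, and plays $h_{U'}(x)$ if $i\notin J$ and the opposite action if $i\in J$. It plays $0$ if $x$ is not admitted. These are the experts of [BPS09], run within one trajectory. For $|J|\le d-|U|$, a trajectory is consistent with $g_{U,J}$ exactly when its replay makes mistakes at the steps in $J$ and nowhere else. We write $g_J=g_{\emptyset,J}$.

For the analysis, fix $f^*\in\mathcal F$ with $V(f^*)\ge\mathrm{opt}-\epsilon/(2d+2)$. Call a restriction *correct* if its labels agree with $f^*$.

**Lemma 2.1** *(a) If $U$ is correct and $h_U(x)\neq f^*(x)$, then $|U|<d$ and $U+x$ is correct. Hence a correct $U$ admits every history consistent with $f^*$, and the replay ends in a correct restriction.*

*(b) The histories admitted by any $U$ have mass at most $(H+1)\Phi_{d-|U|}$.*

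**Proof:** Part (a) is the mistake bound. For (b), each such history is consistent with some $g_{U,J}$ with $|J|\le d-|U|$. □

A call to $A$ or to the POMDP, a random draw and an arithmetic operation each take unit time. We assume $\delta\le1/2$, and write poly for a polynomial in $H$, $d$ and $1/\epsilon$ of absolute degree.

### 2.3 Selecting among candidates

We use median elimination, due to Even-Dar, Mannor and Mansour.

**Theorem 2.2** ([EMM06]) *Given $n$ distributions on $[0,1]$, one can find with probability $1-\delta$ one whose mean is within $\epsilon$ of the largest, using $O(n\epsilon^{-2}\log(1/\delta))$ samples and operations.*

The next lemma raises the confidence by estimating a quantile and then testing against it. The same device is used for infinite-armed bandits in [GS23].

**Lemma 2.3** *Suppose a procedure outputs an $\epsilon$-near-best strategy with probability at least $2/3$. With $O(\log(1/\delta))$ runs of it and an expected $O(\epsilon^{-2}\log(1/\delta))$ further trajectories, one can select an output that is $5\epsilon$-near-best with probability $1-\delta$.*

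**Proof:** Let $X$ be the value of an output. Let $Y$ be an estimate of it from $O(\epsilon^{-2})$ trajectories, with $\Pr[|X-Y|>\epsilon]\le0.05$. Let $v$ be the median of $L=\Theta(\log(1/\delta))$ independent copies of $Y$.

The empirical distribution function is uniformly within $\eta$ of the true one with probability $1-2e^{-2L\eta^2}$ [Mas90]. So with probability $1-\delta/3$ we have both $\Pr[Y\le v]\ge0.45$ and $\Pr[Y\ge v]\ge0.45$. The first inequality gives $v\ge\mathrm{opt}-2\epsilon$, and the second gives $\Pr[X\ge v-\epsilon]\ge0.4$.

Now draw up to $L$ new outputs. Estimate each within $\epsilon$ with confidence $1-\delta/(3L)$, and return the first whose estimate is at least $v-2\epsilon$. On the event above, each attempt is accepted with probability at least $1/3$, and an accepted, accurately estimated output is $5\epsilon$-near-best. The failure probability is at most $2\delta/3+(2/3)^L\le\delta$. The expected number of attempts is at most $3+\delta L=O(1)$. □

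## 3 An algorithm with optimal time

The recursion of [Man99] branches on every prefix of a sample that is large enough to estimate a return. Finding a mistake needs much less, so we follow single random branches.

A *walk* starts at $U=\emptyset$ and repeats the following $d$ times: generate a trajectory $t$ of $h_U$, choose $i\in[H]$ uniformly, and replace $U$ by $U+t_i$.

**Lemma 3.1** *Let $0<\alpha\le1$. With probability at least $(\alpha/H)^d$, a walk visits a restriction $U$ with $\mathrm{dis}(h_U,f^*)\le\alpha$.*

**Proof:** Suppose $U$ is correct and $\mathrm{dis}(h_U,f^*)>\alpha$. With probability more than $\alpha$, the trajectory has a prefix on which $h_U$ and $f^*$ differ. So the next restriction is correct with probability at least $\alpha/H$. The empty restriction is correct, and a correct restriction of length $d$ has $h_U=f^*$ by Lemma 2.1. □

Take $\alpha=\epsilon d/(d+1)$, so that $(H/\alpha)^d\le e(H/\epsilon)^d$. Perform $\lceil (H/\alpha)^d\ln(2/\delta)\rceil$ walks. With probability $1-\delta/2$, some visited hypothesis has value at least $V(f^*)-\alpha$. Apply Theorem 2.2 to all visited hypotheses, with accuracy $\epsilon/(2d+2)$ and confidence $1-\delta/2$. The total loss is at most $\alpha+2\epsilon/(2d+2)=\epsilon$, and each trajectory takes time $O(dH)$. This proves the following.

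**Theorem 3.2** *Let $A$ learn $\mathcal F$ with at most $d$ mistakes. In any POMDP, an $\epsilon$-near-best hypothesis of $A$ can be found with probability $1-\delta$ in time*
$$O\big(d^4H\epsilon^{-2}\log^2(1/\delta)\,(H/\epsilon)^d\big).$$

## 4 Saving both trajectories and time

We assume $\epsilon\le1/20$ and aim for an $O(\epsilon)$-near-best strategy with probability $2/3$.

The algorithm samples some trajectories, called *seeds*, and treats each as a guess at a trajectory of $f^*$. A seed on which $A$ makes $j$ mistakes leaves only $d-j$ mistakes to be found. From each seed we search for these remaining mistakes, using samples shared by all seeds, and obtain one candidate with a score. The $\Phi_d$ best-scoring candidates are then tested directly. Figure 1 summarizes the steps.

### 4.1 Searching in a shared sample

Put $b=\ln(eH)\in[1,H]$ and $w_j=1+(d-j)b$. All histories considered below are admitted by $\emptyset$. If the replay of $y$ from $\emptyset$ makes $j$ mistakes, set
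$$w(y)=w_j,\qquad m(y)=w_j/\epsilon^2 .$$
Both quantities can only decrease when $y$ is extended.

A *pool* is generated as follows. For each $J\subseteq[H]$ with $|J|\le d$, take a Poisson process of rate one on $[0,w_{|J|}/\epsilon^2]$, and attach to each point an independent trajectory of $g_J$. We call the pair an *item*, and the point its *stamp*. The expected number of items is $W/\epsilon^2$, where
$$W=\sum_{j\le d}\binom Hj w_j=\Phi_d+b\Psi_d .$$
The multiplicities of the trajectories $t$ in a pool are independent Poisson variables with means $m(t)\mu(t)$.

An item generated by $g_J$ *offers* its prefixes $t_i$ with $i>\max J$, where $\max\emptyset=0$. A prefix $x$ can be offered only by items whose $J$ is the set of mistakes in the replay of $x$. So $x$ is offered at rate $\mu(x)$ throughout $[0,m(x)]$.

The procedure $\texttt{search}(U,D,\gamma)$ builds a tree from a pool. Here $\gamma\le1/2$, $k=d-|U|$, and $D$ is a set of histories that is chosen independently of the pool, is closed under taking prefixes, and satisfies $m\ge k/\gamma$ on $D$.

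Each node $v$ has a restriction $U_v$, a hypothesis $h_v=h_{U_v}$ and a stamp. The root has restriction $U$ and stamp $0$. A node *admits* a history if its restriction and those of all its ancestors do. If $|U_v|<d$, consider every item whose stamp is later than that of $v$ and at most $k/\gamma$. For each prefix $x\in D$ that is offered by this item, admitted by $v$ and consistent with $h_v$, give $v$ a child with restriction $U_v+x$ and the item's stamp.

Let $\mathrm{dis}_D(h)$ be the probability that a trajectory of $f^*$ has a prefix in $D$ on which $h$ and $f^*$ differ.

**Lemma 4.1** *(a) For $\gamma'\in[\gamma,1]$, the expected number of nodes with stamp at most $k/\gamma'$ is at most $(eH/\gamma')^k$.*

*(b) If $U$ is correct, then with probability at least $0.9$ there is a path of correct nodes from the root which, for every $\gamma'\in[\gamma,1]$, contains a node $v$ with stamp at most $k/\gamma'$ and $\mathrm{dis}_D(h_v)\le10\gamma'$.*

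**Proof:** (a) The prefixes consistent with $h_v$ have mass $H$, so a node acquires children at expected rate at most $H$. Later items are independent of those that define the node. By induction, the expected number of nodes of depth $i$ with stamp at most $\theta$ is at most $(H\theta)^i/i!$. Put $\theta=k/\gamma'$ and sum over $i\le k$.

(b) If $k=0$, the root's hypothesis is $f^*$. Otherwise, for a correct node $v$, call $x\in D$ a *counterexample* if it is consistent with both $f^*$ and $h_v$, and $f^*(x)\ne h_v(x)$. Since $D$ is closed under taking prefixes, the counterexamples have mass $\mathrm{dis}_D(h_v)$. No trajectory has two of them as prefixes. So items offering a counterexample arrive at rate exactly $\mathrm{dis}_D(h_v)$ throughout $[0,k/\gamma]$.

Start at the root, and move to the corresponding child whenever such an item arrives. By Lemma 2.1 this child exists and is correct. Let $v(\theta)$ be the node occupied at stamp $\theta$, and let
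$$I=\int_0^{k/\gamma}\mathrm{dis}_D(h_{v(\theta)})\,d\theta .$$
A node with rate $\xi>0$ is occupied for expected time at most $1/\xi$, and at most $k$ nodes of the path have positive rate. Thus $E[I]\le k$, and $I\le10k$ with probability at least $0.9$. In that case, for every $\gamma'$, the integrand is at most $10\gamma'$ somewhere on $[0,k/\gamma']$. □

To build the tree, each node keeps a list, sorted by stamp, of the later offered prefixes in $D$ that it admits. It obtains this list by scanning the later part of its parent's list. Other samples can be passed down the tree in the same way.

**Lemma 4.2** *Suppose the other samples are independent of the pool and contain each history $y$ an expected $O(w_0\mu(y)/\epsilon^2)$ times. Apart from one pass over the input to the root, the tree and all its lists are built in expected time $(eH/\gamma)^k\,\mathrm{poly}$.*

**Proof:** A node of depth $i\ge1$ scans only histories admitted by its parent. These have mass at most $(H+1)\Phi_{k-i+1}$, by Lemma 2.1. The scanned entries have later stamps or come from other samples, so they are independent of the items defining the node. The expected time is therefore at most
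$$\mathrm{poly}\cdot\sum_{i\le k}\frac{(Hk/\gamma)^i}{i!}\,\Phi_{k-i+1}.$$
Now use $\Phi_{k-i+1}\le(2H)^{k-i+1}\le 2H(H/\gamma)^{k-i}$. □

### 4.2 The index and the seeds

We generate three independent pools $\mathcal P_0,\mathcal P_1,\mathcal P_2$. The first is used to build an index, which spares each seed a scan of the other two.

Let $D_0=\{y:w(y)\ge d\}$. On $D_0$ we have $m\ge 20d/\epsilon$, so we may run $\texttt{search}(\emptyset,D_0,\epsilon/20)$ on $\mathcal P_0$. The resulting tree is the *index*. The *bucket* $\mathcal B_u$ of an index node $u$ consists of the histories admitted by $u$ in which every action taken at a prefix in $D_0$ is the action of $h_u$. Buckets are closed under taking prefixes.

Write $\Pr^*$ and $E^*$ for probability and expectation over a trajectory $t$ of $f^*$.

**Lemma 4.3** *Every bucket has mass at most $(H+1)e^d$. With probability at least $0.9$, some bucket satisfies $\Pr^*[t\notin\mathcal B_u]\le\epsilon/2$.*

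**Proof:** Let $y\in\mathcal B_u$. Once a prefix of $y$ is outside $D_0$, the replay from $\emptyset$ has fewer than $d/b$ mistakes left. So for some $J$ with $|J|\le d/b$, the history $y$ is consistent with the strategy that plays $h_u$ on $D_0$ and $g_J$ elsewhere. There are at most $(H+1)^{d/b}\le e^d$ such strategies, and each accounts for mass $H+1$.

For a node $u$ on the path of Lemma 4.1(b), we have $\Pr^*[t\notin\mathcal B_u]=\mathrm{dis}_{D_0}(h_u)$. Taking $\gamma'=\epsilon/20$ gives the second claim. □

Seeds are generated in $n_0=\lceil6\min(1/\epsilon,2w_0)\rceil$ rounds, independently of the pools. In each round we run every $g_J$ with $|J|\le d$ once. A seed $\tau$ from round $i$ has:

- a restriction $U$, obtained by replaying $\tau$ from $\emptyset$, and a *budget* $k=d-|U|$;
- a *scale* $s=i+w(\tau)=i+1+kb$;
- a *domain* $D$, consisting of the histories $y$ with $w(y)\ge4\epsilon s$ that share a bucket with $\tau$.

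Call the seed *good* if it is consistent with $f^*$ and
$$\Pr{}^*[t\notin D]\le65\epsilon,\qquad E^*\big[\mathbf 1_D(t)\,s/w(t)\big]\le16. \tag{1}$$

**Lemma 4.4** *With probability at least $0.85$ there is a good seed.*

**Proof:** Condition on an index that has the bucket $\mathcal B_u$ of Lemma 4.3. The function
$$\psi(\sigma)=E^*\big[\min(1/\epsilon,\ \sigma/w(t))\big]$$
is continuous and nondecreasing, with $\psi(1)\le1$ and $\psi(2w_0)\ge2$. Choose $\sigma\in[1,2w_0]$ with $\psi(\sigma)=2$, and let $a=\min(1/\epsilon,\sigma)$. Splitting according to whether $w(t)\le\sigma$ gives $2\le1+a\Pr^*[w(t)\le\sigma]$.

Let $G$ be the set of trajectories in $\mathcal B_u$ that are consistent with $f^*$ and have $w\le\sigma$. Its mass is at least $1/a-\epsilon/2\ge1/(2a)$. Each trajectory in $G$ is consistent with exactly one of the $g_J$ that we run, so a round misses $G$ with probability at most $e^{-1/(2a)}$. With probability at least $1-e^{-3}>0.95$, one of the first $\lceil6a\rceil\le n_0$ rounds yields a seed in $G$.

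This seed has $s\le\lceil6\sigma\rceil+\sigma\le8\sigma$, so $\psi(s)\le8\psi(\sigma)=16$. On $D$ we have $s/w\le1/\epsilon$, which gives the second inequality in (1). If $w(t)<4\epsilon s$, then $\min(1/\epsilon,s/w(t))\ge1/(4\epsilon)$. By Markov's inequality this has probability at most $64\epsilon$. Adding $\Pr^*[t\notin\mathcal B_u]$ gives the first inequality. □

### 4.3 Scoring a seed

We estimate returns from $\mathcal P_2$ by logarithmic smoothing of importance weights [SAAC24], a relative of Catoni's estimator [Cat12]. For $\lambda>0$ and a function $\phi$ on the admitted trajectories with $|\lambda\phi/m|\le1/2$, let
$$L_\lambda(\phi)=\frac1\lambda\sum_{t\in\mathcal P_2}\ln\Big(1+\frac{\lambda\phi(t)}{m(t)}\Big).$$

**Lemma 4.5** *With $\nu=\mu(\phi^2/m)$,*
$$\Pr[L_\lambda(\phi)\ge\mu(\phi)+z]\le e^{-\lambda z}\qquad\text{and}\qquad E|L_\lambda(\phi)-\mu(\phi)|\le\lambda\nu+2\sqrt\nu .$$

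**Proof:** A Poisson variable $N$ with mean $\xi$ satisfies $E[(1+x)^N]=e^{\xi x}$. Hence $E[e^{\lambda L_\lambda(\phi)}]=e^{\lambda\mu(\phi)}$, and Markov's inequality gives the first claim. For $|x|\le1/2$ we have $|\ln(1+x)-x|\le x^2$ and $|\ln(1+x)|\le2|x|$. So the bias is at most $\lambda\nu$ and the variance is at most $4\nu$. □

Fix a seed. Its domain is closed under taking prefixes and satisfies $m\ge4s/\epsilon\ge k/\epsilon$. Run $\texttt{search}(U,D,\epsilon)$ on $\mathcal P_1$. For a node $v$, let $\phi_v(t)=R(t)$ if $t$ lies in $D$, is admitted by $v$ and is consistent with $h_v$. Let $\phi_v(t)=0$ otherwise. Returns are nonnegative, so $\mu(\phi_v)\le V(h_v)$.

A union bound over all nodes would cost a factor $\log(1/\epsilon)$. We avoid it by chaining [Dud67] along the paths of the tree. Let
$$\Gamma=(eH)^6=e^{6b},\qquad \gamma_l=\max(\Gamma^{-l},\epsilon),\qquad\lambda_l=2^ls/\epsilon,$$
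and let $\rho$ be the least $l\ge1$ with $\gamma_l=\epsilon$. A *chain* is a sequence of nodes $v_1,\dots,v_\rho$, each equal to or an ancestor of the next, in which $v_l$ has stamp at most $k/\gamma_l$. Its score is
$$\sum_{l=1}^\rho L_{\lambda_l}(\Delta_l),\qquad\text{where }\Delta_1=\phi_{v_1}\text{ and }\Delta_l=\phi_{v_l}-\phi_{v_{l-1}}\text{ for }l\ge2 .$$
The *score* of the seed is the largest score of a chain. Its *candidate* is $h_{v_\rho}$ for a chain attaining this maximum.

We check that the estimates are defined. We have $s\le14w_0$ and $w_0\le w(y)+Hb\le2H^2w(y)$. Therefore
$$s/w\le\min\big(\Gamma/8,\ 1/(4\epsilon)\big)\le1/\gamma_1\quad\text{on }D. \tag{2}$$
Now $|\Delta_l|\le1$ and $\lambda_l/m=2^l\epsilon s/w$. By (2) this ratio is at most $1/2$ for $l=1$. For $2\le l\le\rho$ we have $\epsilon<\Gamma^{1-l}$, so it is at most $2^l\Gamma^{2-l}/8\le1/2$.

In the next two lemmas we condition on $\mathcal P_0$ and on all the seeds. Call a seed *overrated* if its score exceeds the value of its candidate by more than $20\epsilon$.

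**Lemma 4.6** *A seed from round $i$ is overrated with probability at most $1.02\,e^{-2i-2}$.*

**Proof:** The function $\Delta_l$ is determined by $v_l$ and one of at most $k+1$ choices of $v_{l-1}$. By Lemma 4.1(a), the expected number of possibilities is at most
$$(k+1)(eH\Gamma^l)^k\le e^{8lkb}\le e^{8ls}.$$
They are independent of $\mathcal P_2$. By Lemma 4.5, each has $L_{\lambda_l}(\Delta_l)\ge\mu(\Delta_l)+10l2^{-l}\epsilon$ with probability at most $e^{-10ls}$. Since $s\ge i+1\ge2$, the probability that this happens for some $l$ and some $\Delta_l$ is at most $\sum_{l\ge1}e^{-2ls}\le1.02\,e^{-2i-2}$.

Otherwise the sum telescopes, and every chain has score at most $\mu(\phi_{v_\rho})+20\epsilon\le V(h_{v_\rho})+20\epsilon$. □

**Lemma 4.7** *There is an absolute constant $C_1$ such that a good seed has score at least $V(f^*)-C_1\epsilon$ with probability at least $0.89$.*

**Proof:** The restriction of a good seed is correct. Condition on a pool $\mathcal P_1$ for which the path of Lemma 4.1(b) exists. Let $v_l$ be the first node on it with $\mathrm{dis}_D(h_{v_l})\le10\gamma_l$. These nodes form a chain.

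Let $\phi^*$ equal $R$ on the trajectories in $D$ consistent with $f^*$, and $0$ elsewhere. The node $v_l$ admits every trajectory of $f^*$. So $\phi_{v_l}$ and $\phi^*$ differ only on trajectories consistent with exactly one of $h_{v_l}$ and $f^*$. By (1),
$$\mu(|\phi_{v_l}-\phi^*|)\le2\,\mathrm{dis}(f^*,h_{v_l})\le2(10\gamma_l+65\epsilon)\le150\gamma_l. \tag{3}$$
Since $\mu(\phi^*)\ge V(f^*)-65\epsilon$, we obtain $\sum_l\mu(\Delta_l)=\mu(\phi_{v_\rho})\ge V(f^*)-215\epsilon$.

Let $\nu_l=\mu(\Delta_l^2/m)$. Then $\nu_1\le\epsilon^2$, and (1), (2) and (3) give
$$\lambda_1\nu_1\le2\epsilon\,\mu(\phi_{v_1}s/w)\le2\epsilon(16+150).$$
For $2\le l\le\rho$, inequality (3) gives $\mu(\Delta_l^2)\le300\Gamma^{1-l}$. Hence, using (2),
$$\nu_l\le300\,\Gamma^{1-l}\epsilon^2,\qquad\lambda_l\nu_l\le300\cdot2^l\,\Gamma^{2-l}\epsilon .$$
As $\Gamma>400$, we get $\sum_l(\lambda_l\nu_l+2\sqrt{\nu_l})=O(\epsilon)$. By Lemma 4.5 and Markov's inequality, the score of this chain is within $O(\epsilon)$ of $\mu(\phi_{v_\rho})$ with probability at least $0.99$. □

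### 4.4 The complete algorithm

The algorithm keeps the $\Phi_d$ seeds with the highest scores. It applies Theorem 2.2 to their candidates, with accuracy $\epsilon$ and confidence $0.99$.

**Lemma 4.8** *With probability at least $2/3$ the output is $O(\epsilon)$-near-best. The expected number of trajectories is $O(W/\epsilon^2)$, and the expected time is $(20e^3H/\epsilon)^d\,\mathrm{poly}$.*

**Proof:** Each round has $\Phi_d$ seeds. Summing Lemma 4.6 over the rounds, the expected number of overrated seeds is at most $0.025\,\Phi_d$. So with probability at least $0.975$, fewer than $\Phi_d$ seeds are overrated. By Lemmas 4.4, 4.6 and 4.7, with probability at least $1-0.15-0.02-0.11$ there is a good seed, and the first one is not overrated and has score at least $V(f^*)-C_1\epsilon$.

Suppose both events occur. If that good seed is not kept, all $\Phi_d$ kept seeds score at least as high, and one of them is not overrated. Whether or not it is kept, some kept candidate therefore has value at least $V(f^*)-(C_1+20)\epsilon$. Including the final selection, the failure probability is at most $0.315$.

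The pools use an expected $3W/\epsilon^2$ trajectories, the seeds use $O(\Phi_d/\epsilon)$, and the selection uses $O(\Phi_d/\epsilon^2)$.

For the time, we pass the seeds, the prefixes offered in $\mathcal P_1$ and the trajectories of $\mathcal P_2$ down the index, and record which of them lie in each bucket. By Lemma 4.2 this takes expected time $(20eH/\epsilon)^d\,\mathrm{poly}$.

Next we hand each entry from $\mathcal P_1$ and $\mathcal P_2$ to every seed with which it shares a bucket. Doing this one entry at a time, in order of stamps, keeps the lists sorted and lets us skip repetitions. The cost is proportional to the number of triples consisting of a bucket, a seed in it and an entry in it. By independence and Lemmas 4.1(a) and 4.3, the expected number of triples is at most $(20eH/\epsilon)^de^{2d}\,\mathrm{poly}$. This also pays for the pass at the root of each seed's search.

The rest of the search for a seed with budget $k$ takes expected time $(eH/\epsilon)^k\,\mathrm{poly}$. Its best chain is found within the same bound by dynamic programming over the pairs $(v,l)$. Indeed, each pair has at most $k+1$ predecessors, and the support of each $\phi_v$ contains on average at most $w_0/\epsilon^2$ trajectories of $\mathcal P_2$. There are at most $n_0H^{d-k}$ seeds with budget $k$, so all these searches take expected time $(eH/\epsilon)^d\,\mathrm{poly}$. The remaining steps take expected time $\Phi_d\,\mathrm{poly}$. □

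We now divide $\epsilon$ by a suitable constant and apply Lemma 2.3. If $d\le H/(3b)$, then $\binom H{i-1}\le\binom Hi/(2b)$ for all $1\le i\le d$. In that case $\Phi_{j-1}\le\Phi_j/(2b)$ for $1\le j\le d$, so $b\Psi_d\le\Phi_d$. We have proved our main theorem.

**Theorem 4.9** *There is an absolute constant $C$ with the following property. Let $A$ learn $\mathcal F$ with at most $d$ mistakes. In any POMDP, an $\epsilon$-near-best hypothesis of $A$ can be found with probability $1-\delta$, in expected time $(CH/\epsilon)^d\,\mathrm{poly}\cdot\log(1/\delta)$, using an expected*
$$O\Big(\frac{\Phi_d+\Psi_d\ln(eH)}{\epsilon^2}\log\frac1\delta\Big)$$
*trajectories. For $d\le H/(3\ln(eH))$, this is $O(\Phi_d\,\epsilon^{-2}\log(1/\delta))$.*

## 5 Lower Bounds

We begin with time. A *black-box reduction* knows $H$, $d$, $\epsilon$ and the set of observable values, but has access to $\mathcal F$ only through $A$. It returns a deterministic program for a strategy, and this program may call $A$. The reduction has *cost* $q$ if, on every instance with these values of $H$, $d$ and $\epsilon$, its expected time is at most $q$ and its program makes at most $q$ calls per input.

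We hide a set that $A$ reveals only after being shown $d$ of its elements. This idea comes from oracle lower bounds for matroids [JK82]. The construction uses a random initial state. With a fixed initial state, as in [Man99], one step is spent on the random choice and $H-1$ replaces $H$.

**Theorem 5.1** *Let $\epsilon\le1/4$. Suppose a black-box reduction of cost $q$ finds an $\epsilon$-near-best strategy with probability $0.9$ whenever $A$ is realizable and has mistake bound $d$. Then*
$$q=\Omega\Big(\frac{\epsilon}{dH}\Big(\frac H{\kappa\epsilon}\Big)^d\Big),$$
*where $\kappa=1$ if the strategy must belong to $\mathcal F$, and $\kappa=2$ otherwise.*

**Proof:** Let $p=\epsilon(1+1/d)\le1/2$ and $\eta=\epsilon/(2d)$. The observable values are the pairs in $[n]\times[H]$. We let $n\to\infty$, and the $o(1)$ terms below tend to zero in probability.

Independently for each $z\in[n]$, draw a bit $y_z$ that is $1$ with probability $1/\kappa$. If $y_z=1$, then with probability $\kappa p$ put one uniformly chosen pair $(z,i)$ into a set $S$. The POMDP chooses $z$ uniformly and shows $(z,1),\dots,(z,H)$. Its only reward comes after the last action, and is $1$ if $a_1\vee\dots\vee a_H=y_z$ and $0$ otherwise. Let $\mathbf 1_T$ be the strategy that plays $1$ exactly when the last observable value is in $T$. Then $V(\mathbf 1_S)=1-1/\kappa+p+o(1)$.

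The algorithm $A$ stores the set $T$ of the first $d$ distinct last observable values of inputs labeled $1$. If $|T|=d$ and $T\subseteq S$, which we call a *hit*, its hypothesis is $\mathbf 1_S$. Otherwise its hypothesis is $\mathbf 1_T$. Let $\mathcal F$ consist of $\mathbf 1_S$ and all hypotheses of $A$. On any target in $\mathcal F$, every mistake enlarges $T$. So $A$ is realizable and has mistake bound $d$.

Consider a *null experiment*, in which $A$ is replaced by the algorithm that always uses $\mathbf 1_T$. Run the reduction for at most $10q$ steps. Then run the returned program for one trajectory on every $z$, allowing $q$ calls per input. Play $0$ wherever no action is produced. This defines a *null strategy*. With the same random choices, the real and null computations agree until a hit occurs.

Given $y$, the null experiment is independent of $S$. So each of its calls is a hit with probability at most $\pi=(\kappa p/H)^d\le e(\kappa\epsilon/H)^d$.

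Suppose that $q\pi\le\eta/(100H)$. The null reduction has no hit with probability at least $0.9$. By Markov's inequality, with probability at least $0.99$ its program has a hit for at most $\eta n$ values of $z$. The real reduction succeeds within $10q$ steps with probability at least $0.8$. So with probability at least $0.69$, it returns a valid answer $g$ that plays like the null strategy for all but $\eta n$ values of $z$.

If $\kappa=2$, the null strategy is computed from at most $10q$ of the bits $y_z$, so its value is $1/2+o(1)$. Then $V(g)\le1/2+\eta+o(1)$, whereas $\mathrm{opt}-\epsilon\ge1/2+2\eta-o(1)$. This is a contradiction.

If $\kappa=1$, every member of $\mathcal F$ other than $\mathbf 1_S$ has value at most $d/n$. With probability tending to one, the only valid answer is therefore $g=\mathbf 1_S$. For each $z$, no fixed action sequence is played by $\mathbf 1_S$ with probability more than $1-p$. The null strategy is independent of $S$, so it differs from $\mathbf 1_S$ on a fraction at least $p-o(1)>\eta$ of the values $z$. This is again a contradiction.

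Hence $q>\eta/(100H\pi)$. □

We turn to trajectories. The first term below comes from the usual embedding of a bandit in a tree, as in [Man99, JLRSS23]. The second comes from hiding a noisy parity behind one of the arms.

**Theorem 5.2** *Let $\epsilon$ and $\delta$ be smaller than a suitable absolute constant. For all $H$ and $d$ there is a class with a realizable algorithm of mistake bound $d$, such that every algorithm that finds an $\epsilon$-near-best strategy with probability $1-\delta$ in all POMDPs generates, in some POMDP, an expected*
$$\Omega\big((\Phi_d\log(1/\delta)+\Psi_d)/\epsilon^2\big)$$
*trajectories. This holds even if the algorithm knows the class and may return any strategy.*

**Proof:** It suffices to prove the two terms separately.

For the first, let the observable value be the step number, and let $\mathcal F$ consist of the action sequences with at most $d$ ones. Predicting $0$ at every step not known to be labeled $1$ makes at most $d$ mistakes. Give each sequence in $\mathcal F$ its own Bernoulli reward at the end, and all other sequences reward $0$. This is a bandit with $\Phi_d$ arms. Mannor and Tsitsiklis [MT04] proved that, for small enough $\epsilon$ and $\delta$, finding an $\epsilon$-best of $K\ge2$ Bernoulli arms with probability $1-\delta$ takes an expected $\Omega(K\epsilon^{-2}\log(1/\delta))$ samples in the worst case.

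For the second, let $k\in[d]$ be the largest integer with $\Phi_{d-k}\ge\Phi_{d-1}/2$. The sequence $\Phi_j$ is log-concave, since it consists of the partial sums of a log-concave sequence. So $\Phi_{j-k}\le\Phi_j/2$ for all $j<d$, where terms of negative index are zero. It follows that $\Psi_d\le2k\Phi_{d-1}\le4k\Phi_{d-k}$. If $k<16$, the first term already suffices, so assume $k\ge16$.

The first $H-1$ observable values are the step numbers, and the last is a uniform $x\in\mathbb F_2^k$. A strategy in $\mathcal F$ first plays a string $a\in\{0,1\}^{H-1}$ with at most $d-k$ ones, and then a parity $\langle\theta,x\rangle$. There are $K\ge\Phi_{d-k}/2$ such strings. Learning $a$ as above and keeping any consistent parity makes at most $(d-k)+k$ mistakes.

Each trajectory also draws a bit $y$, and the return is $1$ if $a_H=y$ and $0$ otherwise. In the POMDP $M_0$, the bit $y$ is always uniform. The POMDP $M_{a,\theta}$ is the same, except that after the string $a$ we have $y=\langle\theta,x\rangle$ with probability $1/2+2\epsilon$.

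Suppose the algorithm generates an expected $n$ trajectories in $M_0$, and let $T=\lfloor10n/K\rfloor$. Some string $a$ is played more than $T$ times in $M_0$ with probability at most $0.1$. Draw the first $T$ pairs $(x_l,y_l)$ for this string in advance. Their likelihood ratio between $M_{a,\theta}$ and $M_0$ is
$$Z_\theta=\prod_{l\le T}\big(1+4\epsilon(-1)^{y_l+\langle\theta,x_l\rangle}\big).$$
Under $M_0$ we have $E[Z_\theta Z_{\theta'}]=1$ for $\theta\ne\theta'$. Assume for contradiction that $T\le k/(50\epsilon^2)$. Then $E[Z_\theta^2]=(1+16\epsilon^2)^T\le2^{k/2}$.

Choose $\theta$ uniformly. The average of the $Z_\theta$ has variance at most $2^{-k/2}$. So in $M_{a,\theta}$, the algorithm plays $a$ more than $T$ times with probability at most $0.1+2^{-k/4}$.

An $\epsilon$-near-best strategy in $M_{a,\theta}$ must play $a$, followed by a function of $x$ that has correlation at least $1/2$ with the parity $\theta$. By Parseval's identity, a given strategy does this for at most four values of $\theta$. By the Cauchy–Schwarz inequality, the probability of succeeding with at most $T$ plays of $a$ is at most $(2^{k/2}\cdot4\cdot2^{-k})^{1/2}=2\cdot2^{-k/4}$.

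The total success probability is at most $0.1+3\cdot2^{-k/4}<1/2$, a contradiction. Hence $n\ge Kk/(500\epsilon^2)=\Omega(\Psi_d/\epsilon^2)$. □

## References

[AHR26] I. Attias, S. Hanneke, and A. Ramaswami. Regret–oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[Cat12] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 2012.

[Dud67] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 1967.

[EMM06] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[GS23] X.-Y. Gong and M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. In *NeurIPS*, 2023.

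[JK82] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11, 1982.

[JLRSS23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

[KMN99] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[LLS+26] G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

[Man99] Y. Mansour. Reinforcement learning and mistake bounded algorithms. In *COLT*, pages 183–192, 1999.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

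[MT04] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

[SAAC24] O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335, 2024.

---

1. Generate independent pools $\mathcal P_0,\mathcal P_1,\mathcal P_2$ and $n_0$ rounds of seeds.
2. Build the index by running $\texttt{search}(\emptyset,D_0,\epsilon/20)$ on $\mathcal P_0$.
3. Use the buckets to give each seed the entries of $\mathcal P_1$ and $\mathcal P_2$ that lie in its domain.
4. For each seed, with restriction $U$ and domain $D$, run $\texttt{search}(U,D,\epsilon)$ on $\mathcal P_1$.
5. For each seed, use $\mathcal P_2$ to compute its best chain, its score and its candidate.
6. Keep the $\Phi_d$ seeds with the highest scores. Return the candidate that median elimination selects among them.

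**Figure 1:** The algorithm of Section 4, before its confidence is raised by Lemma 2.3.
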